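# An Accelerated Spectral Conjugate Gradient Like Method and Its Optimality under Inexact Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate gradient like methods for $\ell_1$-regularized signal reconstruction use directions that are bounded and satisfy the sufficient descent condition. Such directions stay within a fixed angle of the negative residual. We show that any positive angle, however small, allows almost full Nesterov acceleration. Consider a convex composite problem with a known gradient Lipschitz constant $L$ and a known bound $R$ on the distance to a solution, and put $K=LR^2/\varepsilon$. The proposed method reaches objective accuracy $\varepsilon$ in $O(\sqrt K\,2^{\log^*K})$ iterations, where $\log^*$ is the iterated logarithm. This bound persists when every step is executed with a sufficiently small relative error. Conversely, under any fixed positive relative step error, every deterministic first-order method needs $\Omega(\sqrt K\,2^{\log^*K})$ iterations on smooth convex functions in high dimension, whatever directions it uses. Under small relative step errors, the method is therefore optimal up to a constant factor, and Nesterov's rate is unattainable.

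**MSC:** 65K05; 90C25; 90C52; 90C60

**Keywords:** compressive sensing; conjugate gradient method; sufficient descent; acceleration; complexity lower bound

## 1. Introduction

A standard model for recovering a sparse signal from measurements $b$ is
$$\min_x\ \tfrac12\|Ax-b\|^2+\mu\|x\|_1,\qquad \mu>0. \tag{1.1}$$
It is a special case of
$$\min_{x\in\mathbb R^n}\ \varphi(x):=f(x)+h(x), \tag{1.2}$$
where $f$ is convex with $L$-Lipschitz gradient and $h$ is proper, closed and convex. Let $R$ bound the distance from the initial point to a solution, let $\varepsilon$ be the required objective accuracy, and put $K=LR^2/\varepsilon$. Iterative thresholding [1] needs $O(K)$ iterations. Nesterov's method [2] and FISTA [3] need $O(\sqrt K)$, which is optimal in high dimension [4].

Another family of solvers starts from the splitting in [5] and rewrites (1.1) as an equation $F(x)=0$, which is solved using values of $F$ only [6, 7]. Ibrahim et al. [8] adapted a direction of Kamandi and Amini [9] to this setting. With $F_k=F(x_k)$ and parameters $c,\tau>0$, their direction satisfies
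$$\langle F_k,d_k\rangle=-c\|F_k\|^2,\qquad \|d_k\|\le\sqrt{c^2+\tau^2}\,\|F_k\|. \tag{1.3}$$
These are the sufficient descent and boundedness conditions on which the convergence theory of such methods rests. For the values $c=1$ and $\tau=0.1$ used in [8], they keep $d_k$ within six degrees of $-F_k$. The conjugate term is meant to speed up the method. How much speed can such a small deflection give?

Without deflection, and with $h=0$, one has gradient descent. Its best predetermined steplengths need about $K^{0.786}$ iterations: the upper bound is due to Altschuler and Parrilo [10], and Jeong and Hong [11] proved it sharp, following Ma and Chen [12]. Adaptive steplengths can do better [13], but we know of no rule that reaches the exponent $1/2$. The classical Fletcher–Reeves and Polak–Ribière–Polyak methods gain little or nothing over steepest descent in the worst-case analyses of [14]. Karimi and Vavasis [15] obtain the optimal rate by switching to Nesterov steps, which need not satisfy (1.3).

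We study iterations of the form
$$x_{k+1}=x_k+t_k(d_k+e_k),\qquad \|e_k\|\le\eta\|d_k\|, \tag{1.4}$$
with one evaluation of $F$ per iteration. The case $\eta=0$ is exact execution. For $\eta>0$ the errors $e_k$ are arbitrary, but $x_{k+1}$ and $F_{k+1}$ are observed exactly. Relative errors in the direction were studied for gradient descent in [16]. We prove two results.

* **Upper bound (Theorem 3.5).** For all $c,\tau>0$, a method that knows $L$ and $R$, and has $t_k>0$ and directions satisfying (1.3), solves (1.2) in $O(\sqrt K\,2^{\log^*K})$ iterations. This holds for $\eta=0$ and for all $\eta$ below an explicit threshold depending on $\tau/c$.
* **Lower bound (Theorem 4.4).** For each fixed $\eta>0$, every deterministic method of the form (1.4) needs $\Omega(\sqrt K\,2^{\log^*K})$ iterations on smooth convex functions in high dimension. No condition is placed on its directions or steplengths.

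The factor $2^{\log^*K}$ is unbounded, but it is at most $32$ for $K\le2^{65536}$. With exact steps, condition (1.3) therefore costs at most this factor, apart from a constant. With small relative step errors, it costs only a constant.

The method uses the direction formula of [8], with the previous direction replaced by the displacement to a target point. It has no line search, and the objective need not decrease at every step.

Several ingredients are known. The weights come from Nesterov [2] and Güler [17]. Acceleration around an inexact proximal solver appears in [18, 19], and replacing the extrapolated point by an inner product condition appears in [20]. The lower bound uses a resisting oracle [4] and the smoothing of a maximum [21]. The new ingredients are a nested scheme that makes the average cost of steering constant, and a recursive adversary showing that the loss at each level of nesting is necessary.

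Section 2 presents the algorithm and Section 3 bounds its complexity. Section 4 proves the lower bound. Section 5 returns to signal reconstruction, and Section 6 concludes.

## 2. Preliminaries and Algorithm

Throughout, $\|\cdot\|$ is the Euclidean norm. Define
$$T(x)=\arg\min_w\Big\{h(w)+\langle\nabla f(x),w\rangle+\tfrac L2\|w-x\|^2\Big\},\qquad F(x)=x-T(x).$$
The zeros of $F$ are the solutions of (1.2), and $F=\nabla f/L$ when $h=0$. Let $W_0=1$ and $W_i=2^{W_{i-1}}$. The iterated logarithm is $\log^*K=\min\{i:W_i\ge K\}$.

Fix $c,\tau>0$ and put
$$q=\frac{\min\{c,\tau\}}{2\sqrt{c^2+\tau^2}}\in\Big(0,\frac12\Big).$$
For nonzero $F_k$ and $v_k$, define
$$d_k=-\Big(c+\tau\frac{\langle F_k,v_k\rangle}{\|F_k\|\|v_k\|}\Big)F_k+\tau\frac{\|F_k\|}{\|v_k\|}\,v_k,\qquad t_k=\frac{\langle v_k,d_k\rangle}{\|d_k\|^2}. \tag{2.1}$$
The choice $v_k=d_{k-1}$ gives the direction of [8]. We use $v_k$ to steer the iterate towards a target $y$.

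**Algorithm 2.1** ($\mathrm{Chase}(y,\delta)$).

**Input.** The current iterate $x_k$, a target $y$ and a tolerance $\delta>0$.

**Step 0.** Put $v_k=y-x_k$. If $\|v_k\|\le\delta$ or $\langle F_k,v_k\rangle\ge\frac q2\|F_k\|\|v_k\|$, stop.

**Step 1.** Compute $x_{k+1}$ from (2.1) and (1.4). Increase $k$ by one and go to Step 0.

**Lemma 2.2.** *Let $0\le\eta\le q/4$. Every iteration of Algorithm 2.1 is well defined and satisfies (1.3), $t_k>0$ and*
$$\|x_{k+1}-y\|\le(1-q^2/4)\|x_k-y\|.$$
*A run started at $x$ makes at most $1+4q^{-2}\ln(1+\|x-y\|/\delta)$ iterations.*

*Proof.* If Step 1 is reached, then $F_k$ and $v_k$ are nonzero, and the cosine $a$ of their angle lies in $[-1,q/2)$. The vector $d_k+cF_k$ is $\tau\|F_k\|$ times the component of $v_k/\|v_k\|$ orthogonal to $F_k$. This gives (1.3). Moreover,
$$\frac{\langle v_k,d_k\rangle}{\|v_k\|\|F_k\|}=-ca+\tau(1-a^2)\ge\frac12\min\{c,\tau\},$$
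because the middle expression is concave in $a$ and the inequality holds at $a=-1$ and $a=q/2$. Hence the cosine $\omega$ of the angle between $v_k$ and $d_k$ is at least $q$, and $t_k>0$. Since $t_kd_k$ is the projection of $v_k$ onto the line spanned by $d_k$,
$$\frac{\|x_{k+1}-y\|}{\|v_k\|}\le\sqrt{1-\omega^2}+\eta\omega\le1-\frac{\omega^2}4\le1-\frac{q^2}4 .$$
The iteration count follows because Step 1 requires $\|v_k\|>\delta$. □

Chasing each extrapolated point of Nesterov's method would cost a logarithmic number of iterations per point. We avoid this by nesting the acceleration, so that distant targets occur rarely.

Let $K\ge1$. Define
$$m_i=(W_i/W_{i-1})^2,\qquad \lambda_0=\tfrac18,\qquad \lambda_i=\tfrac14m_i(m_i+1)\lambda_{i-1}\quad(i\ge1).$$
Let $r\ge1$ be the first index with $\lambda_r\ge K$. Then reduce $m_r$ to the smallest integer $m_r\ge2$ for which the recomputed $\lambda_r$ is still at least $K$. Put $n_0=1$ and $n_i=m_1\cdots m_i$, so that $n_i=W_i^2$ for $i<r$ and $n_r\le W_r^2$. We have
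$$\frac{n_i^2}{8\cdot4^i}\le\lambda_i\le\frac{n_i^2}8\quad(0\le i\le r),\qquad K\le\lambda_r\le2K. \tag{2.2}$$
The last inequality follows from the minimality of $m_r$ if $m_r\ge3$, and from $\lambda_{r-1}<K$ if $m_r=2$.

**Algorithm 2.3** ($\mathrm{Level}_i(y,\delta)$).

**Input.** The current iterate, a level $i\in\{0,\dots,r\}$, a target $y$ and a tolerance $\delta>0$.

**Step 0.** Run $\mathrm{Chase}(y,\delta)$, and let $x^\circ$ be the resulting iterate.

**Step 1.** If $i=0$ or $\langle F(x^\circ),y-x^\circ\rangle\ge\lambda_i\|F(x^\circ)\|^2$, return $g=F(x^\circ)$.

**Step 2.** Put $m=m_i$ and $u_0=z_0=y$. For $j=1,\dots,m$, compute
$$\omega_j=\frac{j(j+1)}{m(m+1)},\qquad \delta_j=\frac{\delta}{\sqrt{m\omega_j}},\qquad y_j=\frac{(j-1)u_{j-1}+2z_{j-1}}{j+1},$$
$$g_j=\mathrm{Level}_{i-1}(y_j,\delta_j),\qquad u_j=T(x^{(j)}),\qquad z_j=z_{j-1}-j\lambda_{i-1}g_j,$$
where $x^{(j)}$ is the iterate at the end of the $j$th subcall.

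**Step 3.** Return $g=(y-z_m)/(2\lambda_i)$.

The *nested spectral conjugate gradient like method* (NSCM) starts at $x_0$, calls $\mathrm{Level}_r\big(x_0,\sqrt{\varepsilon/(2L)}\big)$, and outputs $T(x_N)$, where $x_N$ is the last iterate.

**Remark 2.4.** All calls share a single sequence $\{x_k\}$, which moves only in Algorithm 2.1. The map $F$ is evaluated only along this sequence, and $T(x_k)=x_k-F_k$ needs no further evaluation. The method stores $O(r)$ vectors.

**Remark 2.5.** Long steps are necessary. Suppose each iteration moves by $O(\|F_k\|)$, as happens under (1.3) with backtracking from a fixed initial steplength. On the one-dimensional Huber function with slope $4\varepsilon/R$, we have $\|F_k\|\le4R/K$. Starting at distance $R$ from the minimizer, such a method needs order $K$ iterations.

## 3. Global Convergence and Complexity

**Assumption 3.1.**

* The function $f$ is convex with $L$-Lipschitz gradient on $\mathbb R^n$, and $h$ is proper, closed and convex.
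* Problem (1.2) has a solution $x^*$ with $\|x_0-x^*\|\le R$, and $K=LR^2/\varepsilon\ge1$.
* The errors in (1.4) satisfy $0\le\eta\le q/4$.

Dividing $\varphi$ and $\varepsilon$ by $L$ does not change the algorithm, so we take $L=1$ in the lemmas and proofs of this section. By [3, Lemma 2.3],
$$\varphi(w)\ge\varphi(T(x))+\langle F(x),w-x\rangle+\tfrac12\|F(x)\|^2\qquad\forall x,w\in\mathbb R^n. \tag{3.1}$$

For a call $\mathrm{Level}_i(y,\delta)$, let $x^+$ be the iterate when it returns. We attach a number $s\ge0$ to the call. If it returns in Step 1, put $s^2=\|F(x^\circ)\|^2/8$. Otherwise put $s^2=\sum_j\omega_js_j^2$, where $s_j$ belongs to the $j$th subcall. In the latter case, since $m^{-2}\le\omega_j\le1$,
$$s_j\le ms,\qquad \delta_j\ge\frac{\delta}{\sqrt m},\qquad \sum_j\omega_j\delta_j^2=\delta^2,\qquad \sum_j\frac{s_j^2}{\delta_j^2}=m\frac{s^2}{\delta^2}. \tag{3.2}$$

The first lemma shows that a call acts like a proximal step of length $\lambda_i$ from $y$, although the iterate may never reach $y$.

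**Lemma 3.2.** *Under Assumption 3.1, every call satisfies*
$$\varphi(w)\ge\varphi(T(x^+))+\langle g,w-y\rangle+\lambda_i\|g\|^2+s^2-\delta^2\qquad\forall w\in\mathbb R^n. \tag{3.3}$$

*Proof.* If $i=0$, the stopping rule of Algorithm 2.1 gives
$$\langle g,y-x^\circ\rangle\ge-\delta\|g\|\ge-\tfrac14\|g\|^2-\delta^2,$$
and (3.3) follows from (3.1). If $i\ge1$ and the call returns in Step 1, then (3.3) follows from (3.1) and the test in that step.

Otherwise we use induction on $i$. Put $a_j=j\lambda_{i-1}$ and $A_j=a_1+\dots+a_j$, with $A_0=0$. Then
$$A_jy_j=A_{j-1}u_{j-1}+a_jz_{j-1},\qquad \lambda_{i-1}A_j\ge\tfrac12a_j^2,\qquad A_j=\omega_jA_m,\qquad A_m=2\lambda_i.$$
Apply (3.3) for the $j$th subcall at $w$ with weight $a_j$ and, if $j>1$, at $u_{j-1}$ with weight $A_{j-1}$. Adding gives
$$a_j\varphi(w)+A_{j-1}\varphi(u_{j-1})\ge A_j\varphi(u_j)+a_j\langle g_j,w-z_{j-1}\rangle+\tfrac12a_j^2\|g_j\|^2+A_j(s_j^2-\delta_j^2),$$
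where the term with $A_0$ is omitted. The two terms containing $g_j$ sum to $\frac12\|z_j-w\|^2-\frac12\|z_{j-1}-w\|^2$. Summing over $j$ and using (3.2), we obtain
$$A_m\varphi(w)\ge A_m\varphi(u_m)+\tfrac12\|z_m-w\|^2-\tfrac12\|y-w\|^2+A_m(s^2-\delta^2).$$
Substituting $z_m=y-A_mg$ and dividing by $A_m$ gives (3.3). □

Next we show that the distances travelled in Step 2 depend only on the call's own quantities, and not on the levels above it.

**Lemma 3.3.** *Under Assumption 3.1, every call of level $i$ has the following properties.*

1. *The norms of $F(x^\circ)$, $F(x^+)$ and $g$ are at most $3n_is$.*
2. $\|x^+-y\|\le\|x^\circ-y\|+3n_i^4s$.
3. *If Step 2 is reached, each subcall starts within distance $\delta+3n_i^4s/q$ of its target.*

*Proof.* The claims are immediate for a call that returns in Step 1. For the other calls we use induction on $i$.

Since $y_1=y$ and $\delta_1\ge\delta$, the first subcall does not move in its Step 0. Hence $\|F(x^\circ)\|\le3n_{i-1}s_1\le3n_is$. By induction, the same bound $3n_is$ holds for every $\|F(x^{(j)})\|$ and $\|g_j\|$. As $g$ is a convex combination of the $g_j$, claim 1 follows.

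Put $x^{(0)}=x^\circ$ and $\rho_j=\|x^{(j)}-y\|$. By (2.2) and $n_i\ge2$, for $j\ge1$ we have
$$\|u_j-x^{(j)}\|\le3n_is\le n_i^3s,\qquad \|z_j-y\|\le2\lambda_i\cdot3n_is\le n_i^3s.$$
Thus every $y_j$ lies within distance $n_i^3s$ of the segment $[x^{(j-1)},y]$. Lemma 2.2 and claim 2 for the subcall now give
$$\rho_j\le\|x^{(j-1)}-y_j\|+3n_{i-1}^4s_j+\|y_j-y\|\le\rho_{j-1}+(2n_i^3+3mn_{i-1}^4)s.$$
Since $m(2n_i^3+3mn_{i-1}^4)\le(2+3/m^2)n_i^4\le3n_i^4$, we get $\rho_j\le\rho_0+3n_i^4s$ for all $j$. This proves claim 2.

If $\rho_0>\delta$, the stopping rule of Algorithm 2.1 and the failure of the test in Step 1 give
$$\tfrac q2\|F(x^\circ)\|\,\rho_0<\lambda_i\|F(x^\circ)\|^2.$$
In either case, therefore, $\rho_0\le\delta+n_i^3s/q$. Consequently,
$$\|x^{(j-1)}-y_j\|\le\rho_{j-1}+n_i^3s\le\delta+3n_i^4s/q,$$
which is claim 3. □

**Lemma 3.4.** *Under Assumption 3.1, a call of level $i$ makes at most $3Qn_i(1+s^2/\delta^2)$ iterations after its own Step 0. Here $Q=C_0q^{-2}\ln(1/q)$ and $C_0$ is an absolute constant.*

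*Proof.* Only calls that reach Step 2 need consideration. By Lemma 3.3 and (3.2),
$$1+\frac{\|x^{(j-1)}-y_j\|}{\delta_j}\le\frac{3n_i^5}{q}\Big(1+\frac s\delta\Big).$$
By Lemma 2.2, Step 0 of each subcall therefore makes at most $Q(\ln n_i)(1+s^2/\delta^2)$ iterations, for a suitable $C_0$.

Define $b_0=0$ and $b_i=m_i(b_{i-1}+Q\ln n_i)$. By (3.2),
$$\sum_j(1+s_j^2/\delta_j^2)=m_i(1+s^2/\delta^2).$$
Induction now shows that the call makes at most $b_i(1+s^2/\delta^2)$ iterations after Step 0. Finally,
$$\frac{b_i}{n_i}=Q\sum_{l=1}^i\frac{\ln n_l}{n_{l-1}}\le Q\sum_{l\ge1}\frac{2\ln2}{W_{l-1}}\le3Q.\qquad\square$$

**Theorem 3.5.** *Suppose Assumption 3.1 holds. Every iteration of NSCM satisfies (1.3) and $t_k>0$. For any admissible errors, the method stops after*
$$N\le C\,q^{-2}\ln(1/q)\,\sqrt K\;2^{\log^*K}$$
*iterations, where $C$ is an absolute constant, and $\varphi(T(x_N))-\varphi(x^*)\le\varepsilon$.*

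*Proof.* The first assertion is part of Lemma 2.2. Apply (3.3) to the outermost call, with $w=x^*$ and $\delta^2=\varepsilon/2$. Since $\lambda_r\ge K$,
$$\varphi(T(x_N))-\varphi(x^*)+s^2\le R\|g\|-\lambda_r\|g\|^2+\delta^2\le\frac{R^2}{4\lambda_r}+\frac\varepsilon2\le\varepsilon.$$
This gives the accuracy claim and also $s^2\le2\delta^2$. Step 0 of the outermost call makes no iteration, so Lemma 3.4 and (2.2) yield
$$N\le9Qn_r\le36Q\,2^r\sqrt K.$$
For $i\ge4$, the unreduced parameters satisfy $\lambda_i\ge W_i^2/(8\cdot4^i)\ge W_i$. Hence $r\le\max\{4,\log^*K\}$, which completes the proof. □

## 4. A Matching Lower Bound

In this section $h=0$, $x_0=0$ and $\eta>0$. A *deterministic first-order method* chooses each step $t_kd_k$ in (1.4) as an arbitrary function of $x_j$, $f(x_j)$ and $\nabla f(x_j)$ for $j\le k$. After $N$ iterations it outputs a point $\hat x$, computed from these data without error. By decreasing $\eta$, we may assume that $1/\eta$ is an integer. The auxiliary notation below is independent of Sections 2 and 3.

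We construct the function while the method runs, in rounds $k=0,\dots,N$. A *coordinate* is a functional $\xi=\langle e,\cdot\rangle$ with $\|e\|=1$. To *open* a coordinate means to choose $e$ orthogonal to all iterates so far and to the vectors of all previously opened coordinates.

Round $k$ begins when the method proposes a step $\sigma_k$ from $x_{k-1}$, with the convention $\sigma_0=x_{-1}=0$. We open a *noise coordinate* $\nu_k=\langle e,\cdot\rangle$, with $e$ also orthogonal to $\sigma_k$, and set
$$x_k=x_{k-1}+\sigma_k+\eta\|\sigma_k\|e.$$
This error is admissible in (1.4), and
$$\nu_k(x_k)=\eta\|\sigma_k\|,\qquad |\xi(x_k)-\xi(x_{k-1})|\le\|\sigma_k\|\ \text{ for every older coordinate }\xi. \tag{4.1}$$
We may then open further coordinates, which vanish at $x_k$. The round ends with the choice of a convex function $\ell_k$ of the coordinates opened so far, called a *piece*.

In the round in which it is opened, each coordinate $\xi$ receives a *target value* and a *slope bound* $b(\xi)$. The target value is $0$ for noise coordinates and at least $1$ for the others. Every piece must be $b(\xi)$-Lipschitz in $\xi$.

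Let $U_k$ be the set of points $u$ such that $|\xi(u)-\xi(x_k)|\le b(\xi)$ for all coordinates opened by the end of round $k$, and $\xi(u)=0$ for all later ones. This set will contain the proximal point that determines the oracle's answer at $x_k$.

**Definition 4.1.** An *$(m,\gamma,B)$-strategy* is a rule that, given $\Delta\ge0$ and starting in any round, plays up to $m$ consecutive rounds. Its pieces use only coordinates opened in those rounds. Whatever the steps are, and whenever the play is stopped, the following must hold.

* (a) Each piece is at most $\Delta$ at the origin, and at most $0$ when all coordinates take their target values.
* (b) On $U_k$ we have $\ell_k\ge\Delta-\gamma m\Delta^2$, and $\ell_k\ge\ell_j$ for every later piece $\ell_j$ of the play.
* (c) The squares of the target values sum to at most $Bm$.

A $(1,1,1)$-strategy exists. Give the noise coordinate slope bound $0$, open a coordinate $y$ with target value $1$ and slope bound $\Delta$, and take the piece $\Delta(1-y)$. Our aim is to divide $\gamma$ by almost $4$, at the price of an exponential increase in $m$.

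We first need a one-dimensional construction. Fix $\Delta>0$ and an integer $p\ge2$, and put $\Lambda=p\Delta$. A *profile* is a nondecreasing, left-continuous step function $v:(0,\infty)\to(0,\Lambda]$ that equals $\Lambda$ for large arguments. We extend it by $v=0$ on $(-\infty,0]$. Given a profile and a number $D\ge0$, put
$$V(t)=\Delta(1-t)+\int_0^tv(\zeta)\,d\zeta-D,\qquad \operatorname{area}(v)=\int_0^\infty\Big(\frac1{v(\zeta)}-\frac1\Lambda\Big)d\zeta.$$
The function $V$ is convex, its slopes lie in $[-\Delta,\Lambda-\Delta]$, and $V(0)\le\Delta$ and $V(1)\le\Lambda$.

To *fill by $a>0$ at $\bar t>0$* means to replace $v$ on $(0,\bar t\,]$ by $\min\{v,w\}$, where $w>0$ is the unique number for which the area increases by $a$. The result is a profile with $v(\bar t)=w$, and $V$ does not increase anywhere. Filling at $\bar t\le0$ does nothing.

**Lemma 4.2.**

1. *For all $t$,*
$$V(t)\ge\Delta-D-\frac{\Delta^2\operatorname{area}(v)}{4(1-1/p)}.$$
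2. *Suppose that a fill by $pa$ at $\bar t$ is followed by any number of fills by $a$ at $\bar t$. Each of the latter lowers $V(\bar t)$ by at least $(1+1/p)^{-2}aw^2$, where $w$ is the value of $v(\bar t)$ just before it.*

*Proof.* For $0<v<\Delta$ we have $\Delta-v\le\Delta^2/(4v)$ and $1/v-1/\Lambda\ge(1-1/p)/v$. Hence
$$\Delta-v\le\frac{\Delta^2}{4(1-1/p)}\Big(\frac1v-\frac1\Lambda\Big).$$
This also holds for $\Delta\le v\le\Lambda$. Integration proves claim 1 for $t>0$, and the case $t\le0$ is clear.

Claim 2 is trivial if $\bar t\le0$. Otherwise let $J$ be the length of the subinterval of $(0,\bar t\,]$ on which $v$ equals $w=v(\bar t)$. After the first fill, $J/w\ge pa$. Later fills preserve this inequality, since they do not decrease $J$ or increase $w$. If a fill by $a$ changes $w$ to $w'$, then $J(1/w'-1/w)\le a$, and so $w/w'\le1+1/p$. Wherever the profile changes,
$$v-w'\ge w'^2(1/w'-1/v).$$
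Integrating shows that $V(\bar t)$ falls by at least $aw'^2$. □

**Lemma 4.3.** *Suppose an $(m,\gamma,B)$-strategy exists with $\gamma m\ge1$ and $B\ge1$. For every integer $p\ge2$ there is an $(m',\,e^{7/p}\gamma/4,\,e^{2/p}B)$-strategy with*
$$4m\le m'\le\exp(C_\eta p^2m),$$
*where $C_\eta$ depends only on $\eta$.*

*Proof.* The idea is to add a direction in which progress requires long steps. While the steps are short, the position in this direction is almost constant and Lemma 4.2 applies. After a long step, the error lets us play many rounds without lowering $V$.

Put
$$P=p^2m,\qquad X=(P+1)(2/\eta)^P,\qquad M=12p^3(PX+1),$$
$$m'=pM^2,\qquad a=(1+1/p)^2\gamma m.$$
The stated bounds on $m'$ hold, and $m'\ge pP$. If $\Delta=0$, take all pieces equal to zero.

Let $\Delta>0$. In the first round, open a coordinate $\xi$ with target value $M$ and slope bound $\Lambda/M$, and write $t=\xi/M$. Start with $D=0$ and with $v=\Lambda$ on $(0,\infty)$.

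Call round $k$ *long* if $\|\sigma_k\|>X\Lambda$. The play is divided into phases. When no phase is running, a long round starts a *noisy phase*, and any other round starts a *calm phase*. A noisy phase lasts $P$ rounds. A calm phase also lasts $P$ rounds, unless a long round interrupts it. That round is then the first round of a noisy phase.

*Noisy phases.* Number the rounds of the phase $j=1,\dots,P$, and index its iterates, noise coordinates and sets $U_j$ accordingly. Give each $\nu_j$ slope bound $\Lambda$, and put $H_j=\max_{i\le j}|\nu_i|$. In round $j$, open a coordinate $y_j$ with target value $1$ and slope bound $\Lambda$, and choose
$$\ell_j=V(t)+\Lambda(H_j-y_j)-(j-1)\Lambda^2. \tag{4.2}$$
The function $V$ is not changed during the phase.

We have $H_1(x_1)\ge\eta X\Lambda$. By (4.1), $H_{j+1}(x_{j+1})\ge(\eta/2)H_j(x_j)$: use an old noise coordinate if the step has length at most $H_j(x_j)/2$, and the new one otherwise. Thus $H_j(x_j)\ge(P+1)\Lambda$, and $H_j\ge P\Lambda$ on $U_j$. Since $y_j\le\Lambda$ there,
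$$\ell_j\ge V(t)+\Lambda H_j-j\Lambda^2\ge V(t)\qquad\text{on }U_j. \tag{4.3}$$
On $U_j$, every later piece of the same phase is at most the middle expression in (4.3), because its additional coordinates vanish. Property (a) follows from $V(0)\le\Delta$ and $V(1)\le\Lambda$.

*Calm phases.* Let $\bar t$ be the value of $t$ at the first iterate of the phase, and fill by $pa$ at $\bar t$. Divide the phase into at most $p^2$ *stages* of $m$ rounds, the last of which may be incomplete. At the start of a stage put $w=v(\bar t)$, and take the supporting line
$$E(t)=V(\bar t)+(w-\Delta)(t-\bar t)\le V(t).$$
Run the given strategy afresh with parameter $w$. When it produces a piece $\tilde\ell_k$, choose
$$\ell_k=E(t)-w+\tilde\ell_k. \tag{4.4}$$
When the stage ends, whether complete or not, fill by $a$ at $\bar t$ and increase $D$ by $\Delta^2/(12p)$. Denote the resulting function by $V^+$.

Property (a) holds because $E(0)\le\Delta$ and $E(1)-w=E(0)-\Delta\le0$. By (4.1), for every round $k$ of the phase,
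$$|t-\bar t|\le\Lambda(PX+1)/M\qquad\text{on }U_k.$$
The function $E-V^+$ is $\Lambda$-Lipschitz, so on $U_k$ it differs from its value at $\bar t$ by at most $\Lambda^2(PX+1)/M=\Delta^2/(12p)$. By Lemma 4.2, its value at $\bar t$ is at least $\gamma mw^2+\Delta^2/(12p)$. Property (b) of the given strategy therefore yields
$$\ell_k\ge E(t)-\gamma mw^2\ge V^+(t)\qquad\text{on }U_k. \tag{4.5}$$
It also shows that $\ell_k$ dominates the later pieces of the same stage on $U_k$.

*Comparison between blocks.* Call each stage and each noisy phase a *block*. By (4.3) and (4.5), on $U_k$ the piece $\ell_k$ is at least $V(t)$, with $V$ taken at the end of its block. A piece of a later block depends only on $t$ and on coordinates that vanish on $U_k$. By (4.2), (4.4) and property (a) of the given strategy, it is at most $V(t)$ on $U_k$, with $V$ taken at the start of that later block. Since $V$ never increases during the play, the second part of (b) follows. The slope bounds are clear from (4.2) and (4.4).

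*The first part of (b).* Give a calm phase with $j$ stages the weight $p+j$. A complete calm phase has weight $(1+1/p)P/m$. An interrupted one, together with a complete noisy phase following it, occupies at least $(j-1+p^2)m\ge(p+j)m$ rounds. Only the last calm phase can be of neither kind. Hence the total weight is at most
$$(1+1/p)(m'+P)/m\le(1+1/p)^2m'/m.$$
It follows that $\operatorname{area}(v)\le(1+1/p)^4\gamma m'$ throughout the play. There are at most $3m'/m\le3\gamma m'$ stages, so $D\le\gamma m'\Delta^2/(4p)$. Lemma 4.2 gives
$$V(t)\ge\Delta-\frac{\gamma m'\Delta^2}4\Big(\frac{(1+1/p)^4}{1-1/p}+\frac1p\Big)\ge\Delta-\frac{e^{7/p}\gamma}4\,m'\Delta^2.$$
Together with (4.3) and (4.5), this proves (b).

*Property (c).* Each stage contributes at most $Bm$ to the sum of squared target values, and each noisy round contributes $1\le B$. There are at most $m'/P+1$ incomplete stages. The sum is therefore at most
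$$M^2+Bm'+Bm(m'/P+1)\le(1+2/p)Bm'\le e^{2/p}Bm'.\qquad\square$$

**Theorem 4.4.** *For every $\eta>0$ there is $c_\eta>0$ with the following property. Let $L,R>0$, $N\ge1$ and $n\ge21N$. For every deterministic first-order method making $N$ iterations of the form (1.4), there are admissible errors and a convex function $f$ on $\mathbb R^n$, with $L$-Lipschitz gradient and a minimizer within distance $R$ of $x_0$, such that*
$$f(\hat x)-\min f\ \ge\ c_\eta\,\frac{4^{\log^*N}LR^2}{N^2}. \tag{4.6}$$
*Consequently, guaranteeing accuracy $\varepsilon$ in all dimensions requires $\Omega(\sqrt K\,2^{\log^*K})$ iterations as $K\to\infty$, with a constant depending only on $\eta$.*

*Proof.* Start from the $(1,1,1)$-strategy and apply Lemma 4.3 with $p=2,4,8,\dots$. This gives $(m_i,\gamma_i,B_i)$-strategies with
$$\gamma_i\le e^74^{-i},\qquad B_i\le e^2,\qquad \gamma_im_i\ge1,\qquad m_i\ge4^i,\qquad m_{i+1}\le\exp(4C_\eta m_i^2).$$
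For a sufficiently large constant $C'$ depending on $\eta$, the numbers $Z_i=(C'm_i)^3$ satisfy $Z_{i+1}\le2^{Z_i}$. Hence $\log^*m_i\le i+O_\eta(1)$.

Let $i$ be the largest index with $m_i\le N$, and write $m=m_i$ and $\gamma=\gamma_i$. Since $N<m_{i+1}$,
$$\gamma=O_\eta\big(4^{-\log^*N}\big). \tag{4.7}$$

Put $\Delta=1/(4\gamma N)\le1/4$. Cover rounds $0,\dots,N$ by $J=\lceil(N+1)/m\rceil$ successive plays of this strategy with parameter $\Delta$, and note that $Jm\le2N$. In play $j=0,\dots,J-1$, subtract $j\gamma m\Delta^2$ from all pieces. By (a) and (b), on $U_k$ the piece $\ell_k$ dominates all later pieces and is at least $\Delta-J\gamma m\Delta^2\ge\Delta/2$.

In round $k$, answer with the value and gradient at $x_k$ of the Moreau envelope
$$f_k(x)=\min_u\big\{\psi_k(u)+\tfrac12\|u-x\|^2\big\},\qquad \psi_k=\max\{0,\ell_0,\dots,\ell_k\}.$$
After the method outputs $\hat x$, open one more coordinate $y$ that also vanishes at $\hat x$, with target value $1$. Put $\ell_{N+1}=\frac\Delta2(1-y)$ and $f=f_{N+1}$. This function is convex and has $1$-Lipschitz gradient.

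We check that all answers agree with $f$. Let $u_k$ be the minimizer defining $f_k(x_k)$. Then $x_k-u_k\in\partial\psi_k(u_k)$. This vector is a combination of the coordinate vectors opened by round $k$, with coefficients bounded in modulus by their slope bounds. Hence $u_k\in U_k$. It follows that $\psi_{N+1}\ge\psi_k$, with equality at $u_k$. Thus $u_k$ is also the minimizer defining $f(x_k)$, so
$$f(x_k)=f_k(x_k),\qquad \nabla f(x_k)=x_k-u_k=\nabla f_k(x_k).$$

Let $x^*$ be the point in the span of the coordinate vectors at which every coordinate takes its target value. By (a), $f(x^*)=0=\min f$. By (c),
$$\|x^*\|^2\le2e^2N+1\le16N=:R_0^2.$$
In particular, at most $17N+1$ coordinates were opened, so dimension $21N$ suffices for all the orthogonality requirements.

Using only the last piece, we obtain
$$f(\hat x)\ge\frac\Delta2-\frac{\Delta^2}8\ge\frac\Delta4=\frac{R_0^2}{256\,\gamma N^2}.$$
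With (4.7), this proves (4.6) for $L=1$ and $R=R_0$. The general case follows by rescaling variables and values, which preserves (1.4).

Finally, if a method guarantees accuracy $\varepsilon$, then $N\ge\sqrt{c_\eta K}\,2^{\log^*N}$. In particular $N\ge\sqrt{c_\eta K}$, so $\log^*N\ge\log^*K-O_\eta(1)$. This proves the last assertion. □

**Corollary 4.5.** *Fix $c,\tau>0$ and $0<\eta\le q/4$, and let $L$ and $R$ be known. As $K\to\infty$, the optimal dimension-free iteration complexity of deterministic methods (1.4) for smooth convex minimization is*
$$\Theta\big(\sqrt K\;2^{\log^*K}\big).$$
*This holds both for unrestricted methods and for methods with positive steplengths and directions satisfying (1.3). NSCM attains it.*

*Proof.* Combine Theorems 3.5 and 4.4. □

## 5. Application to Signal Reconstruction

Let $A\ne0$ and $b\ne0$. Following [5, 6], write the signal in (1.1) as $z'-z''$ with $z=(z',z'')\ge0$. Let $h$ be the indicator function of the nonnegative orthant, and put
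$$f(z)=\tfrac12\|A(z'-z'')-b\|^2+\mu\sum_iz_i,\qquad L=2\|A\|^2.$$
Then $F(z)=\min\{z,\nabla f(z)/L\}$, with the minimum taken componentwise. This is the map used in [6–8], with the objective scaled by $1/L$.

**Corollary 5.1.** *Fix $c,\tau>0$ and $0\le\eta\le q/4$, and suppose that $K=\|A\|^2\|b\|^4/(2\mu^2\varepsilon)\ge1$. Started at zero, NSCM finds a signal whose objective value in (1.1) is within $\varepsilon$ of the minimum. It uses $O(\sqrt K\,2^{\log^*K})$ products with $A$ and $A^T$.*

*Proof.* A minimizer $z^*$ satisfies $\mu\|z^*\|_1\le\varphi(0)=\|b\|^2/2$. Theorem 3.5 therefore applies with $R=\|b\|^2/(2\mu)$. The output $z$ is nonnegative, and the value of (1.1) at $z'-z''$ is at most $\varphi(z)$. The two problems have the same optimal value. Each evaluation of $F$ uses one product with $A$ and one with $A^T$. □

## 6. Conclusion

With suitable targets and long steps, an arbitrarily small conjugate term solves convex composite problems in $O(\sqrt K\,2^{\log^*K})$ iterations. Every direction remains bounded and satisfies the sufficient descent condition. Under a small positive relative step error, no deterministic method has a better order in high dimension.

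The lower bound concerns general smooth convex functions, and we do not claim it for the special problem (1.1). It also requires $\eta>0$. Our results do not decide whether the factor $2^{\log^*K}$ can be removed for arbitrarily small $\tau/c$ when all steps are exact.

## References

[1] I. Daubechies, M. Defrise and C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Communications on Pure and Applied Mathematics*, 57(11):1413–1457, 2004.

[2] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27(2):372–376, 1983.

[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

[4] A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

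[5] M.A.T. Figueiredo, R.D. Nowak and S.J. Wright. Gradient projection for sparse reconstruction: Application to compressed sensing and other inverse problems. *IEEE Journal of Selected Topics in Signal Processing*, 1(4):586–597, 2007.

[6] Y. Xiao, Q. Wang and Q. Hu. Non-smooth equations based method for $\ell_1$-norm problems with applications to compressed sensing. *Nonlinear Analysis*, 74(11):3570–3577, 2011.

[7] Y. Xiao and H. Zhu. A conjugate gradient method to solve convex constrained monotone equations with applications in compressive sensing. *Journal of Mathematical Analysis and Applications*, 405(1):310–319, 2013.

[8] A.H. Ibrahim, K. Muangchoo, A.B. Abubakar, A.D. Adedokun and H. Mohammad. Spectral conjugate gradient like method for signal reconstruction. *Thai Journal of Mathematics*, 18(4):2013–2022, 2020.

[9] A. Kamandi and K. Amini. A new conjugate gradient-like method with sufficient descent condition and its global convergence based on the Armijo line search. arXiv:1904.06321, 2019.

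[10] J.M. Altschuler and P.A. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2025.

[11] Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

[12] J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.

[13] Adaptive gradient descent breaks the silver rate. arXiv:2612.38130, 2026.

[14] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530, 2023.

[15] S. Karimi and S. Vavasis. Nonlinear conjugate gradient for smooth convex functions. arXiv:2111.11613, 2021.

[16] E. de Klerk, F. Glineur and A.B. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optimization Letters*, 11(7):1185–1199, 2017.

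[17] O. Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 2(4):649–664, 1992.

[18] R.D.C. Monteiro and B.F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23(2):1092–1125, 2013.

[19] H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. *Advances in Neural Information Processing Systems*, 28, 2015.

[20] Y. Nesterov, A. Gasnikov, S. Guminov and P. Dvurechensky. Primal–dual accelerated gradient methods with small-dimensional relaxation oracle. *Optimization Methods and Software*, 36(4):773–810, 2021.

[21] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31(1):1–14, 2015.
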